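# The Worst-Case Price of Second Order Information in Stochastic Variance Reduced Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study how far the guarantees of Tankaria and Yamashita for SVRG with second-order control variates can be improved. For $n$ strongly convex, $L$-smooth components with condition number $\kappa$, plain SVRG needs $O((n+\kappa)\log(1/\varepsilon))$ gradients. For large $n$ and $C\sqrt n\le\kappa\le e^n$, we construct a finite sum on which the exact Hessian correction needs $\Omega(\sqrt n\,\kappa\log(1/\varepsilon)/\sqrt{\log\kappa})$ gradients with high probability. This holds even when step sizes (at most $2/L$), batch sizes and epoch lengths are chosen adaptively, and it is tight up to logarithms. The bound extends to every correction that reduces the variance near the snapshot by a fixed factor, however close to one, provided its matrices are symmetric, suitably bounded, and respect the sign symmetries of the observed data. For constant parameters we also prove lower bounds in expectation for the diagonal and Barzilai–Borwein corrections.

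## 1 Introduction

Empirical risk minimization leads to the problem

$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad \mu I\preceq\nabla^2f_i(w)\preceq LI. \tag{1.1}$$

We write $w_*$ for the minimizer and $\kappa=L/\mu$. The stochastic variance reduced gradient method (SVRG) [7] compares each sampled gradient with its value at a snapshot. It reduces the expected optimality gap by a factor $\varepsilon$ with $O((n+\kappa)\log(1/\varepsilon))$ gradients.

Gower, Le Roux and Bach [6] added a linear term to this comparison, using the Hessians at the snapshot (SVRG-2) or their diagonals (SVRG-2D). They proved a faster local rate for generalized linear models. Tankaria and Yamashita [9] allowed general matrices, proposed the Barzilai–Borwein scalars [4] as a cheap choice (SVRG-2BB), and proved linear convergence for all three variants. Their global bounds are weaker than that of SVRG, although the correction is meant to lower the variance. We show that a polynomial loss is unavoidable.

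The closest lower bound we know is due to Arjevani and Shamir [2]. Under a structural assumption, they show that Hessians do not improve the first-order complexity $\tilde\Theta(n+\sqrt{n\kappa})$. That bound is below the cost of SVRG, so it cannot show that a correction does harm. In the other direction, Allen-Zhu [1, Lemma 3.3] gives an $O((n+\sqrt n\kappa)\log(1/\varepsilon))$ bound that applies to these estimators when epoch lengths are geometric. The recent second-order methods of [10, 11] have guarantees in terms of the Lipschitz constant of the Hessian. Our bounds concern the dependence on $n$ and $\kappa$ alone.

**Table 1.** Worst-case cost up to logarithms, for $\kappa\gg\sqrt n$ and step sizes at most $2/L$. The last row assumes $\theta\kappa\ge\sqrt n$.

| Method | From [9] | Upper bound | Lower bound proved here |
|---|---|---|---|
| SVRG-2 | $n+\kappa(1+\tilde L^2M/\mu^2)$ | $\sqrt n\kappa$ | $\sqrt n\kappa$: adaptive parameters, high probability |
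| SVRG-2D, SVRG-2BB | $n+\kappa^3$ | $\sqrt n\kappa$ | $\sqrt n\kappa$: constant parameters, expectation |
| Hessians scaled by $\theta\le1$ | – | $(1+\theta\sqrt n)\kappa$ | $(1+\theta\sqrt n)\kappa$: constant parameters, expectation |

Here $\tilde L$ is the Lipschitz constant of the Hessians and $M$ bounds the squared distance to the snapshot. The entry $\kappa^3$ uses the constant $4L^2/\mu^2$ that the proof of [9, Lemma 4.8] yields. The SVRG-2BB lower bound is for $\varepsilon\le\kappa^{-2}$ and at least two epochs.

Our contributions are the following.

- We give one finite sum that forces cost $\tilde\Omega(\sqrt n\kappa)$ on every correction that reduces the local variance by a fixed factor and satisfies the structural Assumption 4.2. Adaptive tuning with steps at most $2/L$ does not help (Theorem 4.1). For $n\le\kappa\le e^n$ and large $n$, such methods are slower than SVRG by a factor $\Omega(\sqrt{n/\log\kappa})$.
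- For deterministic corrections and constant parameters, we find the exact trade-off. If the local standard deviation is multiplied by $1-\theta$, the best worst-case cost is $\Theta((1+\theta\sqrt n)\kappa\log(1/\varepsilon))$, provided $\theta\kappa\ge\sqrt n$ and $\varepsilon\le1/\kappa$ (Theorems 5.1 and 5.2).
- We show that $\sqrt n\kappa$ is also the limit, up to logarithms, for constant-parameter guarantees in expectation for SVRG-2D and SVRG-2BB (Theorems 5.2 and 5.3).

Section 2 recalls the methods and Section 3 constructs the example. Section 4 proves the main lower bound. Section 5 treats constant parameters, and Section 6 concludes.

## 2 The existing methods: SVRG and its second-order variants

We write $\mathbb E_i$ for the average over $i\in\{1,\dots,n\}$. The framework of [9] is as follows.

> **Algorithm 1.** Given $\tilde w_0$, $\eta$ and $m$, repeat for $k=1,2,\dots$
>
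> 1. Set $w_0=\tilde w=\tilde w_{k-1}$ and compute $\nabla F(\tilde w)$.
> 2. Choose matrices $\tilde A_1,\dots,\tilde A_n$ and put $B_i=\tilde A_i-\mathbb E_i\tilde A_i$.
> 3. For $t=0,\dots,m-1$, draw $i_t$ uniformly and independently, and set $w_{t+1}=w_t-\eta v_{i_t}(w_t)$, where
> $$v_i(w)=\nabla f_i(w)-\nabla f_i(\tilde w)+\nabla F(\tilde w)-B_i(w-\tilde w).$$
> 4. Set $\tilde w_k=w_m$ (option 1), or $\tilde w_k=w_t$ with $t$ uniform in $\{0,\dots,m-1\}$ (option 2).

SVRG takes $\tilde A_i=0$. SVRG-2 takes $\tilde A_i=\nabla^2f_i(\tilde w)$, and SVRG-2D takes its diagonal. SVRG-2BB takes

$$\tilde A_i=\frac{\langle \tilde w-\tilde w',\nabla f_i(\tilde w)-\nabla f_i(\tilde w')\rangle}{\|\tilde w-\tilde w'\|^2}\,I,$$

where $\tilde w'$ is the previous snapshot. We use $\tilde A_i=0$ when there is no such $\tilde w'\ne\tilde w$.

Each snapshot costs $n$ and each sampled index costs $1$. All work on the matrices is free.

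An **adaptive run** is the following relaxation of Algorithm 1.

- Before each step, the method chooses $\eta\in(0,2/L]$ and a batch size $b$. It then averages $v_i$ over $b$ fresh independent uniform indices.
- It may end an epoch after any step.
- The next snapshot, and the output, may be any convex combination of earlier iterates. Snapshots count as iterates.

These choices may be random and may depend on the whole past and on the problem.

Put $N_i=\nabla^2f_i(\tilde w)-\nabla^2F(\tilde w)$. The variance of $v_i(\tilde w+u)$ is then

$$\mathbb E_i\|(N_i-B_i)u\|^2+o(\|u\|^2). \tag{2.1}$$

The purpose of the correction is to make this smaller than the SVRG value $\mathbb E_i\|N_iu\|^2$.

## 3 A finite sum with misleading Hessians

The example has one slow coordinate $x$ and a sequence of blocks $Y_j$. Each block starts at the center of a tiny ball in which the component Hessians disagree. When $x$ passes a threshold, a weak force pulls the next block out of its ball. The correction then tracks curvature that is no longer present, and its noise makes the block grow. A large block stops $x$.

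Activating coordinates one at a time is the familiar chain device of oracle lower bounds [5]. Here the delay comes from the method's own noise.

### 3.1 Arrowhead matrices

Let $e_0,\dots,e_p$ be the standard basis of $\mathbb R^{1+p}$, and write $z=(s,y)\in\mathbb R\times\mathbb R^p$. For $n\ge2p$, put $n'=2p\lfloor n/(2p)\rfloor\ge n/2$. Let $S_1,\dots,S_{n'}$ run equally often through the matrices

$$\pm\sqrt{n/n'}\,(e_0e_l^T+e_le_0^T),\qquad l=1,\dots,p,$$

and let the other $S_i$ be zero. Then

$$\mathbb E_iS_i=0,\qquad \|S_i\|\le\sqrt2,\qquad \mathbb E_i\|S_iz\|^2=s^2+\|y\|^2/p .$$

Fix a smooth radial cutoff $\varphi$ that equals $1$ near the origin and is supported in the unit ball. Let $C_0$ be an absolute bound on the norms of the gradient and Hessian of $\frac12\varphi(z)z^TS_iz$.

### 3.2 The components

The integer $p$ and a small constant $c_0\le1/(12C_0)$ are fixed in Section 4. Let $0<\varepsilon\le1/4$ and $K_0\sqrt n\le\kappa\le e^n$, where $K_0$ is a large constant. Put

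$$K=\kappa/\sqrt n,\quad \ell=\log K,\quad \lambda=\sqrt{\ell/n},\quad \sigma=c_0L,\quad a=\sqrt{2\varepsilon},\quad \Lambda=\log(1/a).$$

For $j=0,\dots,J=\lceil K\Lambda\rceil$, put

$$x_j=e^{-j/K},\qquad \delta_j=\frac{\mu x_j}{K^4\lambda\sigma},\qquad r_j=\frac{\lambda^2\sigma\delta_j}{L}.$$

For large $K_0$ we have

$$\lambda\le1,\qquad 3\le\frac{\lambda\sigma}{\mu}=c_0K\sqrt\ell\le K^2,\qquad X:=\frac{x_j}{\delta_j}\in[1,K^6]. \tag{3.1}$$

The variable is $w=(x,Y)$ with $Y=(Y_0,\dots,Y_J)$ and $Y_j\in\mathbb R^{1+p}$. The first coordinate of $Y_j$ is $s_j$. We use three ingredients.

**Local curvature.** Define

$$H_j(z)=\frac{Lr_j}{4}\Big(\sqrt{r_j^2+\|z\|^2}-r_j\Big),\qquad Q_{ij}(z)=\frac\sigma2\varphi(z/r_j)\,z^TS_iz .$$

**The pull.** Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[e^{-2},e^{-1/K}]$ and vanishes outside $(e^{-3},1)$, with $|\chi'|=O(K)$ and $|\chi''|=O(K^2)$. Define

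$$P(w)=\mu K^{-4}\sum_j x_j^2\,\chi(x/x_j)\sin(s_j/x_j).$$

**The brake.** Let $G_0$ be half the squared distance to the cone $\{\|Y\|\le x+2a\}$. Let $G$ be the convolution of $G_0$ with a smooth radial probability density supported in the ball of radius $a$.

> **The example.** The starting point is $\tilde w_0=(1,0)$, and
> $$f_i(w)=\mu\|w\|^2+\mu G(w)-P(w)+\sum_j\big(H_j+Q_{ij}\big)(Y_j). \tag{3.2}$$

**Lemma 3.1.** *The functions (3.2) are smooth, have Lipschitz Hessians and satisfy (1.1). Moreover:*

1. *$w_*=0$ and $F(\tilde w_0)-F(w_*)=\mu$.*
2. *$\nabla_YG(w)=q(w)Y$ with $0\le q\le1$, and $\|\nabla(H_j+Q_{ij})\|\le Lr_j$.*
3. *If $x\ge a$, then $\partial_xF\le3\mu x$. If also $\|Y\|\ge9x$, then $\partial_xF\le0$.*

*Proof.* Every term is smooth with bounded third derivatives.

We have $0\preceq\nabla^2H_j\preceq\frac L4I$ everywhere, and $\nabla^2H_j\succeq\frac L{12}I$ on the ball of radius $r_j$. The function $Q_{ij}$ is supported in that ball, and $\|\nabla^2Q_{ij}\|\le C_0\sigma\le L/12$. Hence $0\preceq\nabla^2(H_j+Q_{ij})\preceq\frac L3I$. Also $\|\nabla H_j\|\le Lr_j/4$ and $\|\nabla Q_{ij}\|\le Lr_j/12$.

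The $j$-th term of $P$ contributes only if $x<x_j<e^3x$, so at most $3K+1$ terms contribute at any point. Thus $\|\nabla^2P\|=O(\mu/K)\le\mu$ and $|\partial_xP|=O(\mu|x|/K^2)\le\mu|x|$.

Since $0\preceq\nabla^2G\preceq I$, the eigenvalues of $\nabla^2f_i$ lie between $\mu$ and $4\mu+L/3\le L$. Rotation invariance of $G$ in $Y$ gives the first claim in 2.

Both $G$ and $P$ vanish near the origin, and both are zero at $\tilde w_0$. This gives 1.

Finally, put $x'=x+2a$. Then $-\partial_xG_0$ equals $0$ if $\|Y\|\le x'$, equals $(\|Y\|-x')/2$ if $\|Y\|\ge|x'|$, and equals $-x'$ if $x'\le-\|Y\|$. In each case it is at least $\frac12(\|Y\|-x-2a)_+$. This bound is convex in $w$, so by Jensen's inequality it also holds for $-\partial_xG$. For $x\ge a$ we obtain $\partial_xF\le3\mu x-\frac\mu2(\|Y\|-3x)_+$, which gives 3. ∎

## 4 Lower bound analysis

The first assumption says that the correction achieves its purpose in (2.1).

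**Assumption 4.1.** There is $\alpha\in[0,1)$ such that, at every snapshot and for all $u$,

$$\mathbb E_i\|(N_i-B_i)u\|^2\le\alpha\,\mathbb E_i\|N_iu\|^2 .$$

We write $\theta=1-\sqrt\alpha$.

**Assumption 4.2.** At every snapshot the following hold.

(a) The $B_i$ are symmetric, and $\max_i\|B_i\|\le\beta\max_i\|N_i\|$ for a fixed $\beta\geq1$.

(b) Let $D$ be a diagonal matrix with entries $\pm1$. Suppose that, for every $i$ and every iterate $w$ so far, $D$ fixes $w$ and $\nabla f_i(w)$ and commutes with $\nabla^2f_i(w)$. Then $D$ commutes with every $B_i$.

Part (b) plays the role of the block-structure assumption in [2]. It holds for exact, diagonal and scalar matrices, and for BFGS updates started from a scalar matrix. It excludes dense random sketches. SVRG-2 satisfies both assumptions with $\alpha=0$ and $\beta=1$. The choice $\tilde A_i=\theta\nabla^2f_i(\tilde w)$ satisfies them with $\alpha=(1-\theta)^2$ and $\beta=1$.

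Call symmetric matrices $T_1,\dots,T_n$ on $\mathbb R^{1+p}$ **admissible** if

$$\mathbb E_iT_i=0,\qquad\|T_i\|\le\beta C_0,\qquad \mathbb E_i\|(S_i-T_i)z\|^2\le\alpha\,\mathbb E_i\|S_iz\|^2\quad\text{for all }z.$$

In this section, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $\beta$.

Multiplicative noise can stabilize a linear system [3], so a large variance does not by itself make a typical trajectory grow. The next two lemmas show that admissible noise always does. They use a negative power of a norm as a Lyapunov function, in the manner of Khasminskii [8].

**Lemma 4.1.** *There is $p=p(\alpha)$ such that every admissible family has a norm $\Gamma$, smooth away from $0$, with the following properties. First, $\Gamma(z)\ge c\|z\|$ and $\|\nabla^l\Gamma(z)\|\le C\|z\|^{1-l}$ for $0\le l\le3$. Second, for $z\neq0$ and $\xi=T_iz$,*

$$\mathcal G:=\Gamma(z)\,\mathbb E_i\,\xi^T\nabla^2\Gamma(z)\xi\ \ge\ \max\big\{4\,\mathbb E_i\langle\nabla\Gamma(z),\xi\rangle^2,\ \|z\|^2/p\big\}.$$

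*Proof.* Write $\xi=(\xi_s,\xi_y)$, and let $|\cdot|_2$ denote the root mean square over $i$. Put $\nu=(s^2+\|y\|^2/p)^{1/2}$. Admissibility gives $|\xi|_2\le2\nu$. By symmetry, $\langle y',\xi_y\rangle=\langle T_i(0,y'),z\rangle$, so

$$|\langle y',\xi_y\rangle|_2\le2\|y'\|\|z\|/\sqrt p\qquad\text{for all }y'\in\mathbb R^p. \tag{4.1}$$

By comparison with $S_i$, the $y$-part of $T_i(s,0)$ has root mean square at least $\theta|s|$. Likewise, the $s$-part of $T_i(0,y)$ has root mean square at least $\theta\|y\|/\sqrt p$. The first fact gives

$$|\xi_y|_2\ge\theta|s|-2\|y\|/\sqrt p. \tag{4.2}$$

Project the function $i\mapsto e_0^TT_ie_0$ orthogonally onto the space of functions $i\mapsto e_0^TT_i(0,y')$, and let $y'=y_0$ give the projection. Let $\Pi$ be the projector onto $y_0^\perp$. The second fact gives

$$|\xi_s|_2\ge|e_0^TT_i(0,y+sy_0)|_2\ge\theta\|\Pi y\|/\sqrt p. \tag{4.3}$$

If $\Pi'$ is an orthogonal projector on $\mathbb R^p$ of corank at most $2$, and $p\ge4/\theta$, comparison with $S_i$ also gives

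$$|(\xi_s,\Pi'\xi_y)|_2\ge\big(\sqrt{1-2/p}-\sqrt\alpha\big)\nu\ge\theta\nu/2. \tag{4.4}$$

Put $\omega=\theta/100$. We choose $\rho$ small, then $\tau\le\rho$ small, and then $p$ large with $p^{-1/2}\le\min\{\omega,\tau\}$. All three depend only on $\alpha$. Define $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$, where $\Gamma_l=\|M_lz\|$ and

$$M_1z=(\omega s,y),\qquad M_2z=(\omega s,\Pi y,\rho y),\qquad M_3z=(\omega s,\tau y).$$

The bounds on $\Gamma$ and its derivatives hold uniformly in $\Pi$. Differentiating twice gives

$$\mathcal G=\sum_{l=1}^3\frac{\Gamma}{\Gamma_l}\,\mathsf d_l^2,\qquad \mathsf d_l=\big|\operatorname{dist}(M_l\xi,\mathbb R M_lz)\big|_2 .$$

Put $\mathfrak m=\max\{\omega|s|,\|y\|/\sqrt p\}$, so that $\|z\|/\sqrt p\le2\mathfrak m$. We have $|\partial_s\Gamma|\le3\omega$ and $\|\nabla_y\Gamma\|\le4$. Hence, by (4.1),

$$|\langle\nabla\Gamma,\xi\rangle|_2\le6\omega\nu+8\|z\|/\sqrt p\le28\mathfrak m .$$

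It therefore suffices to prove $\mathcal G\ge(56\mathfrak m)^2$.

*Case 1: $\mathfrak m=\omega|s|$.* By (4.1) and (4.2),

$$\mathsf d_1\ge|\operatorname{dist}(\xi_y,\mathbb Ry)|_2\ge\theta|s|-2\mathfrak m-4\mathfrak m=94\mathfrak m .$$

In the other cases we normalize $\|y\|=1$. Then $\omega|s|<\mathfrak m=p^{-1/2}$, $\Gamma\ge1$ and $\|z\|\le2$.

*Case 2: $|\xi_s|_2<\theta\rho\mathfrak m$.* By (4.3), $\|\Pi y\|\le\rho$, so $\Gamma_2\le2\rho$. Let $\Pi'$ project onto $\{y_0,y\}^\perp$. By (4.4), for $\rho\le1/4$,

$$\mathsf d_2\ge|\Pi'\xi_y|_2\ge\theta(1/2-\rho)\mathfrak m\ge\theta\mathfrak m/4 .$$

Thus $\mathcal G\ge\theta^2\mathfrak m^2/(32\rho)$, which suffices for small $\rho$.

*Case 3: $|\xi_s|_2\ge\theta\rho\mathfrak m$.* Here we use $\Gamma_3\le2\tau$. The unit vector $(\tau,-\omega sy)/\Gamma_3$ is orthogonal to $M_3z$. By (4.1), for large $p$,

$$\mathsf d_3\ge\frac{\omega\tau}{\Gamma_3}\big|\xi_s-s\langle y,\xi_y\rangle\big|_2\ge\frac\omega2\Big(\theta\rho\mathfrak m-\frac4{\omega p}\Big)\ge\frac{\omega\theta\rho\mathfrak m}4 .$$

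Thus $\mathcal G\ge(\omega\theta\rho\mathfrak m)^2/(32\tau)$, which suffices for small $\tau$. ∎

The next lemma adds the pull and passes to discrete steps. Write $\langle z\rangle=1+\|z\|$ and $R=\|z\|/\langle z\rangle$.

**Lemma 4.2.** *There are $\gamma,h_0>0$, depending only on $\alpha$ and $\beta$, such that every admissible family has a function $\Psi$ with $\Psi(0)=1$, $c\le\langle z\rangle\Psi(z)\le C$, and the following property.*

*Fix $z$, $0<h\le h_0$, $0<\lambda\le1$ and $g\in[-1,1]$. Let $\bar\xi$ be the average of $T_iz$ over $b$ independent uniform indices. Let $\zeta$ be any random vector with $\|\zeta\|\le\|z\|+\lambda$. Then*

$$z^+=z+h\bar\xi+h\lambda(ge_0+\zeta) \tag{4.5}$$

*satisfies*

$$\mathbb E\Psi(z^+)\le\Psi(z)+\frac{Cb\lambda^2-\gamma h\lambda(g+4R)}{\langle z\rangle}.$$

*Proof.* Let $\Psi_0=(1+\Gamma^2)^{-1/2}$. For $z\ne0$, the chain rule and Lemma 4.1 give

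$$\mathbb E_i\,\xi^T\nabla^2\Psi_0\xi\le\frac{2\,\mathbb E_i\langle\nabla\Gamma,\xi\rangle^2-\mathcal G}{(1+\Gamma^2)^{3/2}}\le-\frac{cR^2}{\langle z\rangle}.$$

Define $\Psi=\Psi_0-\gamma s\varphi(z)$. The added term is supported in the unit ball, and it changes the left side by at most $C\gamma\|z\|^2$. For small $\gamma$, the inequality therefore holds for $\Psi$ with a smaller $c$, and $\langle z\rangle\Psi$ lies between two positive constants.

The gradient of $\Psi$ is Lipschitz, and $\nabla\Psi(0)=-\gamma e_0$. Away from the origin,

$$\|\nabla\Psi\|\le C\langle z\rangle^{-2},\qquad\|\nabla^2\Psi\|\le C\langle z\rangle^{-3},\qquad\|\nabla^3\Psi\|\le C\langle z\rangle^{-3}/\|z\| .$$

In particular,

$$|\langle z\rangle\,\partial_s\Psi(z)+\gamma|\le CR. \tag{4.6}$$

The vector $\bar\xi$ has mean zero and $1/b$ times the covariance of $\xi$. Also $\|\bar\xi\|\le C\|z\|$, so $\mathbb E\|\bar\xi\|^3\le C\|z\|^3/b$. For small $h_0$ we have $h\|\bar\xi\|\le\|z\|/4$, and Taylor's formula gives

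$$\langle z\rangle\big(\mathbb E\Psi(z+h\bar\xi)-\Psi(z)\big)\le(-ch^2+Ch^3)R^2/b\le-ch^2R^2/b .$$

This is trivial if $z=0$.

Put $\Delta=h\lambda(ge_0+\zeta)$. Then $\|\Delta\|\le2h\lambda\langle z\rangle\le\langle z\rangle/4$. The derivative bounds and (4.6) give, for every outcome,

$$\begin{aligned}\langle z\rangle\big(\Psi(z^+)-\Psi(z+h\bar\xi)\big)&\le\langle z\rangle\,\nabla\Psi(z)^T\Delta+C\langle z\rangle^{-2}\|\Delta\|\big(h\|z\|+\|\Delta\|\big)\\&\le-\gamma h\lambda g+Ch\lambda R+C\lambda^2 .\end{aligned}$$

Add the two estimates and use $(C+4\gamma)h\lambda R\le ch^2R^2/b+C'b\lambda^2$. ∎

We now fix $p$ as in Lemma 4.1, and $c_0=\min\{1/(12C_0),h_0/2\}$. This is the main result.

**Theorem 4.1.** *Fix $\alpha\in[0,1)$ and $\beta\ge1$. There are $c,n_0,K_0>0$, depending only on $\alpha$ and $\beta$, with the following property. Let $n\ge n_0$, $K_0\sqrt n\le\kappa\le e^n$ and $0<\varepsilon\le1/4$, and put $K=\kappa/\sqrt n$. Consider problem (3.2), whose dimension is $O(K\log(1/\varepsilon))$. Every adaptive run from $\tilde w_0$ that satisfies Assumptions 4.1 and 4.2 and costs at most*

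$$c\,\frac{\sqrt n\,\kappa\,\log(1/\varepsilon)}{\sqrt{\log K}}$$

*has an output $\hat w$ with*

$$\mathbb P\Big[F(\hat w)-F(w_*)<\varepsilon\big(F(\tilde w_0)-F(w_*)\big)\Big]\le\varepsilon^{cK}.$$

*Proof.* Take $n_0=\max\{64,2p\}$. Let the budget be $N_*=c_1nK\Lambda/\sqrt\ell$, where $c_1\le1/12$ is a small constant. Note that $\Lambda\ge\frac14\log(1/\varepsilon)$.

If all iterates have $x\ge a$, then so does the output, and its gap is at least $\mu a^2/2=\varepsilon\mu$. By Lemma 3.1, it therefore suffices to bound the probability of the event $\mathcal S$ that some iterate has $x<a$. We stop the run when this happens. Let $\underline x$ be the smallest value of $x$ so far.

*Step 1: the slow coordinate.* Since $f_i-F=\sum_jQ_{ij}(Y_j)$, the matrices $N_i$ vanish on the $x$-axis and have norm at most $C_0\sigma$. By Assumption 4.1, the $B_i$ also vanish on that axis. By symmetry, their $x$-rows are zero. Every step therefore has $x^+=x-\eta\,\partial_xF(w)$. Lemma 3.1 and $\eta\mu\le2/\kappa\le1/8$ give

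$$x^+\ge e^{-4\eta\mu}x,\qquad\text{and}\qquad x^+\ge x\ \text{ if }\|Y\|\ge9x. \tag{4.7}$$

*Step 2: unused blocks.* Let $D_j$ change the sign of $Y_j$. We claim that, as long as $\underline x\ge x_j$, all iterates have $Y_j=0$ and the $B_i$ commute with $D_j$.

On $\{x\ge x_j\}$, the $j$-th term of $P$ vanishes with all its derivatives. The rest of $f_i$ is invariant under $D_j$. So the hypothesis of Assumption 4.2(b) holds at points with $x\ge x_j$ and $Y_j=0$. If all iterates so far are such points, the $B_i$ commute with $D_j$ and the $j$-th block of $v_i$ is zero. Convex combinations also preserve $Y_j=0$. The claim follows by induction.

*Step 3: phases.* A phase begins at every snapshot. Its index is the least $j$ with $x_j\le\underline x$, so that $x_j\le\underline x\le e^{1/K}x_j$ at its start. It ends with the epoch, or earlier when an iterate has $x<e^{-2}x_j$. In the latter case, if the epoch continues, a new phase begins at once and its index is chosen in the same way.

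Let $\Phi$ count the phases. Before each phase that begins inside an epoch, the preceding phase has increased $\log(1/\underline x)$ by at least $2$. Hence

$$\Phi\le N_*/n+\Lambda. \tag{4.8}$$

Call a step **active** if it starts at a point with $x\le e^{-1/K}x_j$ and $\|Y_j\|\le9x_j$, where $j$ is the index of its phase. Let $\mathcal T$ be the sum of the active step sizes.

Each phase starts at a point with $x\ge x_j$. A step that starts above $e^{-1/K}x_j$ ends above $e^{-1/K-8/\kappa}x_j$. By (4.7), a step that starts at or below that threshold can decrease $x$ only if it is active. Thus one phase increases $\log(1/\underline x)$ by at most $2/K+8/\kappa\le3/K$, plus $4\mu$ times the sum of its active step sizes.

On $\mathcal S$ we get $\Lambda\le4\mu\mathcal T+3\Phi/K$. For $K\ge12$, (4.8) gives $3\Phi/K\le\Lambda/2$. Therefore

$$\mathcal T\ge\Lambda/(8\mu)\quad\text{on }\mathcal S. \tag{4.9}$$

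*Step 4: growth within a phase.* Consider a phase with index $j$. By Step 2, $Y_j=0$ at its start and at the snapshot of its epoch. The $j$-th blocks of the snapshot gradients are zero. Moreover, $B_i$ does not couple block $j$ with the other coordinates.

Write the $j$-th diagonal block of $B_i$ as $\sigma T_i$. The same block of $N_i$ is $\sigma S_i$, so the family $(T_i)$ is admissible. Throughout the phase, the $j$-th block of $v_i(w)$ is

$$-\sigma T_iY_j-\lambda\sigma\delta_j\,g\,e_0+(2+q)\mu Y_j+\nabla(H_j+Q_{ij})(Y_j),\qquad g=\chi(x/x_j)\cos(s_j/x_j).$$

Hence $z=Y_j/\delta_j$ obeys (4.5) with $h=\eta\sigma\le h_0$. Indeed, Lemma 3.1 and (3.1) give

$$\|\zeta\|\le\frac{3\mu}{\lambda\sigma}\|z\|+\frac{Lr_j}{\lambda\sigma\delta_j}\le\|z\|+\lambda .$$

If $\|z\|\ge1$, then $g+4R\ge1$. If $\|z\|<1$, then $\cos(s_j/x_j)\ge1/2$. Since $\chi=1$ on active steps, we have $g+4R\ge\frac12\mathbf 1_{\rm active}$ in both cases.

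Put $W=1+X\Psi(z)$, where $\Psi$ is given by Lemma 4.2 for this phase. We always have $X/\langle z\rangle\le CW$. On active steps $\langle z\rangle\le10X$, so also $X/\langle z\rangle\ge cW$. Lemma 4.2 now gives constants $c_2,C_2>0$ such that

$$\mathbb E[W^+\mid\text{past}]\le W\exp\big(C_2\lambda^2b-c_2\lambda\sigma\eta\,\mathbf 1_{\rm active}\big). \tag{4.10}$$

*Step 5: the probability bound.* Let $\mathcal B$ be the sum of the batch sizes. With $\mathcal T$, $\mathcal B$ and $\Phi$ taken as running totals, define

$$Z=W\exp\big(c_2\lambda\sigma\mathcal T-C_2\lambda^2\mathcal B-7\ell\,\Phi\big).$$

We always have $W\ge1$, and each phase starts with $W=1+X\le e^{7\ell}$. So starting a phase cannot increase $Z$. By (4.10), $Z$ is a nonnegative supermartingale with initial value at most $1$. The run has a bounded number of operations, so the final value of $Z$ has expectation at most $1$.

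On $\mathcal S$, use (3.1), (4.8), (4.9) and $\lambda^2N_*=\ell N_*/n=c_1K\Lambda\sqrt\ell$. They give

$$\log Z\ge\Lambda\Big[\Big(\frac{c_0c_2}8-(C_2+7)c_1\Big)K\sqrt\ell-7\ell\Big]\ge cK\Lambda$$

when $c_1$ is small and $K_0$ is large. Markov's inequality gives $\mathbb P(\mathcal S)\le e^{-cK\Lambda}\le\varepsilon^{cK/4}$. ∎

**Remark 1.** Replacing $f_i(w)$ by $t^2f_i(w/t)$ and $\tilde w_0$ by $t\tilde w_0$ makes the Lipschitz constant $\tilde L$ of the Hessians as small as desired. Theorem 4.1 is unaffected. The scale-free quantity $\tilde L\|\tilde w_0-w_*\|/\mu$ is large in the example, so there is no conflict with the local theory of [6].

## 5 Constant step sizes and epoch lengths

We return to Algorithm 1 with constant $\eta$ and $m$, which is the setting of [9, Theorems 4.1 and 4.2]. We say that it **reaches accuracy $\varepsilon$** after $k$ epochs if

$$\mathbb E[F(\tilde w_k)-F(w_*)]\le\varepsilon\,[F(\tilde w_0)-F(w_*)].$$

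The cost is then $k(n+m)$. In this section $c$ and $C$ are absolute constants, and $\varepsilon\le1/2$.

### 5.1 Upper bound

For $\theta=1$, the order of the next bound is essentially that of [1]. We include a proof because we need fixed epoch lengths and the dependence on $\theta$.

**Theorem 5.1.** *Let $\theta\in[0,1]$, and suppose that $\mathbb E_i\|B_iu\|^2\le\theta^2L^2\|u\|^2$ for all $u$ at every snapshot. With option 2, $m=2n$ and $\eta=1/(400L(1+\theta\sqrt m))$, Algorithm 1 reaches accuracy $\varepsilon$ at cost*

$$O\big((n+\kappa+\theta\sqrt n\,\kappa)\log(\kappa/\varepsilon)\big).$$

The hypothesis holds with $\theta=1$ for SVRG-2, SVRG-2D and SVRG-2BB, since $0\preceq\tilde A_i\preceq LI$. It also holds for $\tilde A_i=\theta\nabla^2f_i(\tilde w)$.

*Proof.* Condition on the start of an epoch. Put $\delta=1/400$ and

$$\Delta_t=\mathbb E[F(w_t)-F(w_*)],\qquad R_t=\mathbb E\|w_t-w_*\|^2,\qquad U_t=\mathbb E\|w_t-w_0\|^2 .$$

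The inequality $\mathbb E_i\|\nabla f_i(w)-\nabla f_i(w_*)\|^2\le2L(F(w)-F(w_*))$ of [7] gives

$$\mathbb E\|v_{i_t}(w_t)\|^2\le10L\Delta_t+8L\Delta_0+2\theta^2L^2U_t .$$

For any $w'$ determined by time $t$, convexity gives

$$\mathbb E\|w_{t+1}-w'\|^2\le\mathbb E\|w_t-w'\|^2-2\eta\,\mathbb E[F(w_t)-F(w')]+\eta^2\,\mathbb E\|v_{i_t}(w_t)\|^2. \tag{5.1}$$

Taking $w'=w_0$ yields $U_{t+1}\le(1+2\delta/m)U_t+3\eta\Delta_0$, so $U_t\le4\eta m\Delta_0$. The last term of (5.1) is therefore at most $\eta\Delta_t+16\delta\eta\Delta_0$.

Let $\bar\Delta$ and $\bar R$ be averages over $0\le t<m$, and put $\Sigma=\sum_{s<n}\Delta_s$. Taking $w'=w_*$, summing and averaging gives

$$\bar R\le R_0-\eta\Sigma/2+8\delta\eta m\Delta_0 .$$

Taking $w'=w_s$ and summing over $s\le t<m$ gives $\sum_{t=s}^{m-1}\Delta_t\le m(2\Delta_s+16\delta\Delta_0)$. Averaging over $s<n$, we get $m\bar\Delta\le5\Sigma+16\delta m\Delta_0$. Hence

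$$\bar R+\frac{\eta m}{10}\bar\Delta\le R_0+\frac{\eta m}{40}\Delta_0 .$$

Since $\bar\Delta\ge\mu\bar R/2$, each epoch divides the expectation of $\|\tilde w-w_*\|^2+\frac{\eta m}{40}(F(\tilde w)-F(w_*))$ by at least $\min\{2,1+\eta\mu m/40\}$. Initially this quantity is at most $C\kappa$ times its second term. The cost bound follows. ∎

### 5.2 Lower bounds

We use one scalar recursion twice. Let $x_0=\tilde x$ and $x_{t+1}=qx_t+\eta B_{i_t}(x_t-\tilde x)$, where $\mathbb E_iB_i=0$. Put $\varsigma=\eta^2\mathbb E_iB_i^2$. The mean and the variance $V_t$ of $x_t$ satisfy

$$\mathbb Ex_t=q^t\tilde x,\qquad V_0=0,\qquad V_{t+1}=(q^2+\varsigma)V_t+\varsigma(1-q^t)^2\tilde x^2. \tag{5.2}$$

The next theorem does not need Assumption 4.2, but its example depends on the method and the parameters. As in [2, Theorem 1], we change the Hessian near the finitely many points that the method can visit.

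**Theorem 5.2.** *Let the $\tilde A_i$ be deterministic functions of the indices drawn so far and of the values, gradients and Hessians at the iterates so far. Suppose that Assumption 4.1 holds on one-dimensional problems. Put $\theta=1-\sqrt\alpha$, and let $n\ge2$, $\kappa\ge8$ and $\theta\kappa\ge\sqrt n$.*

*For all $\eta\le2/L$, $m$, $k$ and either option, there is a smooth one-dimensional problem (1.1) on which reaching accuracy $\varepsilon$ after $k$ epochs from $\tilde w_0=1$ requires*

$$k(n+m)\ge c\,(1+\theta\sqrt n)\,\kappa\log(1/\varepsilon).$$

*Proof.* Let $l_i=L/2$ for $\lfloor n/2\rfloor$ indices and $l_i=0$ for the others. Fix $\mu'\in[2\mu,L/2]$. At every $w$, report the value $\mu'w^2/2$, the derivative $\mu'w$ and the second derivative $\mu'+l_i$.

These answers come from a genuine problem on any finite set $\mathcal W\ni0$. To see this, take a smooth, even, compactly supported $\psi$ with

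$$\psi(0)=1,\qquad-\mu/L\le\psi\le1,\qquad\int_0^\infty\psi(t)\,dt=\int_0^\infty t\psi(t)\,dt=0 .$$

A narrow spike corrected by two shallow bumps on each side will do. The function $\int_0^w(w-t)\psi(t)\,dt$ then has compact support. Let $g$ be a sum of copies of it, rescaled so as to preserve the second derivative, with disjoint supports centered at the points of $\mathcal W$. The functions $f_i=\mu'w^2/2+l_ig$ satisfy (1.1), have $w_*=0$, and give the reported answers on $\mathcal W$.

Only finitely many points are reachable in $k$ epochs under these answers. Let $\mathcal W$ consist of them and $0$. Each epoch then obeys (5.2) with $q=1-\eta\mu'$. The variance of $l_i$ is at least $L^2/18$, so Assumption 4.1 gives $\varsigma\ge\varsigma_0:=\eta^2\theta^2L^2/18$. Note that $\varsigma_0<1$.

Suppose first that $\varsigma_0\ge4\eta\mu$ and $\varsigma_0m\ge15$. Choose $\mu'=\varsigma_0/(2\eta)$. Then $q^2+\varsigma\ge1$, and $1-q^t\ge1/2$ for $t\ge2/\varsigma_0$. Hence $V_t\ge\tilde x^2(\varsigma_0t-3)/4$. Under either option, the selected $t$ has mean at least $(m-1)/2$. So $\mathbb E\tilde w_k^2$ never decreases, and accuracy $\varepsilon$ is not reached.

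Otherwise choose $\mu'=2\mu$. The mean in (5.2) forces $km\ge\log(1/\varepsilon)/(8\eta\mu)\ge c\kappa\log(1/\varepsilon)$. There are two cases.

- If $\varsigma_0<4\eta\mu$, then $km\ge c\theta^2\kappa^2\log(1/\varepsilon)\ge c\theta\sqrt n\kappa\log(1/\varepsilon)$.
- If $\varsigma_0m<15$, then $k(n+m)\ge2k\sqrt{nm}\ge c\theta\sqrt n\kappa\log(1/\varepsilon)$. ∎

For $\varepsilon\le1/\kappa$, the choice $\tilde A_i=\theta\nabla^2f_i(\tilde w)$ attains this bound by Theorem 5.1. In one dimension SVRG-2D equals SVRG-2, so Theorem 5.2 applies to both with $\theta=1$. SVRG-2BB needs a separate example.

**Theorem 5.3.** *Let $n\ge2$, $\kappa\ge\max\{8,\sqrt n\}$ and $\varepsilon\le\kappa^{-2}$. There are a two-dimensional quadratic problem (1.1) and a starting point with the following property. For all $\eta\le2/L$, all $m$ and either option, if SVRG-2BB reaches accuracy $\varepsilon$ after $k\ge2$ epochs, then*

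$$k(n+m)\ge c\sqrt n\,\kappa\sqrt{\log(1/\varepsilon)} .$$

*Proof.* Take $f_i(x,y)=(\mu x^2+h_iy^2)/2$, with $h_i=L/2$ for $\lfloor n/2\rfloor$ indices and $h_i=L/4$ for the others. Start at $(1,1)$.

Accuracy $\varepsilon$ implies $\mathbb E\tilde x_k^2\le\kappa\varepsilon\le\sqrt\varepsilon$. In every epoch, $x$ obeys (5.2) with $q=1-\eta\mu$. Therefore

$$\eta\mu km\ge\tfrac18\log(1/\varepsilon). \tag{5.3}$$

If $\eta\le\mu/L^2$, this proves the claim. Otherwise we show that

$$\eta\mu km\ge c\,\eta^2L^2m. \tag{5.4}$$

For $m<8$ this follows from (5.3), so let $m\ge8$. In the first epoch, $1-x_t=1-q^t$ and

$$1-y_{t+1}=(1-\eta h_{i_t})(1-y_t)+\eta\,\mathbb E_ih_i .$$

By induction, $1-y_t\ge\frac12(1-(1-\eta L/2)^t)\ge\frac12(1-x_t)$. If the first epoch selects $t\ge1$, the next Barzilai–Borwein scalars are thus $(1-\omega)\mu+\omega h_i$ with $\omega\ge1/5$. So the second epoch has $\varsigma\ge\varsigma_0:=\eta^2L^2/1800$. By (5.2), its variance satisfies

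$$V_t\ge q^{2m}(1+\varsigma_0)^{t-2}\varsigma_0(\eta\mu)^2\tilde x_1^2\qquad(2\le t\le m).$$

With probability at least $1/4$, the first epoch selects $t\ge1$ and the second selects $t\ge m/2$. These selections are independent of the sampled indices. Every other epoch multiplies $\mathbb E\tilde x^2$ by at least $q^{2m}$. Also $\varsigma_0(\eta\mu)^2\ge c\kappa^{-6}\ge c\varepsilon^3$. Hence

$$\sqrt\varepsilon\ge c\,\varepsilon^3q^{2km}(1+\varsigma_0)^{m/4}.$$

Taking logarithms and using (5.3) proves (5.4). Multiplying (5.3) by (5.4) gives $k\sqrt m\ge c\kappa\sqrt{\log(1/\varepsilon)}$. The claim follows from $n+m\ge2\sqrt{nm}$. ∎

## 6 Conclusion

In this paper we determined, up to logarithms, how far the constant-step guarantees of [9] can be improved when $\kappa\gg\sqrt n$. The bounds for SVRG-2, SVRG-2D and SVRG-2BB can be lowered to $\tilde O(\sqrt n\kappa)$, and no further. For SVRG-2 the loss against SVRG occurs with high probability and survives adaptive tuning with steps at most $2/L$. Under Assumption 4.2, the same loss follows from any fixed reduction of the local variance.

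Several questions remain. Theorem 4.1 leaves a gap of $\sqrt{\log K}$ to the upper bound when $\varepsilon\le1/\kappa$, and we do not know whether Assumption 4.2 can be removed. The diagonal and Barzilai–Borwein corrections need not satisfy Assumption 4.1, and for them our bounds hold only in expectation with constant parameters. We have not treated schedules with steps above $2/L$ or the variable-step method SVRG-2BBS of [9].
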